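# Newton Steps with a Hessian Made of Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized inexact Newton method of Martinoli, Seri and Corsi fits a quadratic to simulated function values. It projects the fitted Hessian on the positive semidefinite cone and takes a full step with the Moore–Penrose inverse. We ask what this step does when the fitted Hessian is dominated by noise. Let the objective be strongly convex with Lipschitz gradient on $\mathbb R^K$. At step $i$, let the design radius be of order $i^{-b}$, and let the simulation errors have exact order $i^{-\nu/2}$ and asymptotically Gaussian densities. For $\nu<4b$ the Hessian error diverges. Yet the iterates converge in probability if and only if $\nu\ge\max\{2b,4b-2\}$, and almost surely if and only if, in addition, $b>1$. When they converge and the objective is twice differentiable at its minimum, the rescaled error has a multivariate Cauchy limit. For $\nu=4b$ we consider an isotropic quadratic, Gaussian errors and a design with normal moments. As $K\to\infty$, there are two sharp thresholds for the size $R$ of the Hessian error relative to the curvature. The method starts to diverge at $R=\sqrt3/2$ and converges again beyond $\ln R\sim\sqrt{\pi K/2}$.

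**Keywords:** Inexact Newton methods; simulation-based optimization; escape probability; stable laws; random matrices.
**JEL classification:** C61; C15; C13

## 1 Introduction

A simulated objective function is rough at every scale when the draws cannot be held fixed across parameter values. Martinoli, Seri and Corsi (2024), henceforth MSC, deal with this chattering by local regression. At step $i$, their generalized inexact Newton method (GINM) simulates the function within a distance of order $\rho_i$ from the current iterate, fits a quadratic, and takes a full Newton step. The fitted Hessian may be indefinite, so they replace it with the nearest positive semidefinite matrix and use the Moore–Penrose inverse (their Proposition 1 and Remark 20). We call this the *repaired step*.

If the simulation errors have size $s_i$, the fitted gradient has an error of order $s_i/\rho_i$ and the fitted Hessian an error of order $\sigma_i:=s_i/\rho_i^2$. As the radius shrinks, the Hessian is therefore lost before the gradient. The bounds of MSC for the Newton version rest on the Hessian error being below the smallest curvature. In that case the fitted Hessian is positive definite and the repair does nothing. *What does the repaired step do when the repair is needed?*

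One might expect failure, since there is no damping and the length of the step has infinite mean. But the large steps come from small positive eigenvalues, and they all act on the gradient with the same sign. Their mean diverges only logarithmically, and they add up to a descent step of size $\ln\sigma_i/\sigma_i$. The noise thus supplies a learning rate.

We obtain three sets of results. They concern strongly convex functions with Lipschitz gradient, nondegenerate and asymptotically Gaussian errors, and schedules $\rho_i\propto i^{-b}$, $s_i\propto i^{-\nu/2}$.

First, among the schedules with $\sigma_i\to\infty$, we determine exactly those for which the method converges, in probability and almost surely. We also find the order of the escape probability. Some convergent schedules have a gradient error that does not vanish. For some, the iterates converge in probability along a path that is almost surely unbounded.

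Second, for these convergent schedules and a function twice differentiable at its minimum, we find the rate and the limit law. The rate is faster than the gradient error by the factor $\ln\sigma_i$, and the law is Cauchy.

Third, we study constant $\sigma_i$. A large enough constant gives convergence in probability from every starting point. For an isotropic quadratic in high dimension, with Gaussian errors and a design with normal moments, the method is stable for small noise, unstable for intermediate noise and stable again for very large noise. We locate both transitions.

Section 2 collects notation and known facts. Section 3 describes the algorithm and related work. The results are stated in Section 4 and discussed in Sections 5 and 6. All proofs are in Section 7.

## 2 Notation and Preliminary Results

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbb S^K$ for the symmetric $K\times K$ matrices. The gradient and Hessian of $F$ are $\dot F$ and $\ddot F$. The first basis vector is $e_1$ and the imaginary unit is $\mathrm i$. Positive constants $c,C$ may change from line to line.

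Define
$$\psi(\lambda):=\lambda^{-1}1\{\lambda>0\},\qquad \psi_t(\lambda):=\lambda^{-1}1\{\lambda>t\}.$$
These functions act on symmetric matrices through their eigenvalues. Thus $\psi(E)$ is the Moore–Penrose inverse of the positive semidefinite matrix nearest to $E$ in Frobenius norm (Higham, 1988).

Weyl's integration formula states that, for measurable $Q\ge0$,
$$\int_{\mathbb S^K}Q(E)\,dE=C_0\iint Q\big(O\,\mathrm{dg}(\lambda)O'\big)\,\mathrm V(\lambda)\,d\lambda\,dO. \tag{2.1}$$
Here $\lambda\in\mathbb R^K$, $\mathrm V(\lambda):=\prod_{k<l}|\lambda_k-\lambda_l|$, $dO$ is Haar measure on the orthogonal group, and $C_0$ depends only on $K$.

Let $W\in\mathbb S^K$ belong to the Gaussian orthogonal ensemble, with variance $1/(4K)$ off the diagonal and $1/(2K)$ on it. Let $f_K$ be the density of a randomly chosen eigenvalue, $N(I)$ the number of eigenvalues in an interval $I$, and $f(\lambda):=\frac2\pi\sqrt{(1-\lambda^2)_+}$.

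**Lemma 1.** *The following hold with constants independent of $K$.*

*(i) $f_K\le C$ and $\mathbb E[N(I)(N(I)-1)]\le(CK|I|)^2$.*

*(ii) $f_K\to f$ uniformly on compact subsets of $(-1,1)$.*

*(iii) $\mathbb E\|W\|^2\le C$. For fixed $\delta>0$ and Lipschitz $Q$, the events $\|W\|>1+\delta$ and $|K^{-1}\mathrm{tr}\,Q(W)-\int Qf|>\delta$ have probability at most $Ce^{-cK}$.*

Part (i) is in Aizenman et al. (2017, Theorems 1 and 2). For (ii), see Mehta (2004) and Forrester et al. (2006). For (iii) and (2.1), see Anderson et al. (2010).

## 3 Description of the Algorithm

### 3.1 The Repaired Newton Step

Fix a design $u_1,\dots,u_P\in\mathbb R^K$, with repetitions allowed, and a starting point $\theta^{(1)}$. For $i\ge1$:

1. simulate $\hat F(\theta^{(i)}+\rho_iu_j)$ for $j=1,\dots,P$;
2. fit a quadratic $\tilde F$ to these values by least squares;
3. set $\theta^{(i+1)}=\theta^{(i)}-\psi\big(\ddot{\tilde F}(\theta^{(i)})\big)\,\dot{\tilde F}(\theta^{(i)})$.

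We call the design *normal* if its empirical moments of order at most four equal those of $\mathcal N(0,I)$. Such designs are rotatable in the sense of Box and Hunter (1957). An example is the $K$-fold product of the list $(-\sqrt3,0,0,0,0,\sqrt3)$.

### 3.2 Relation with Other Algorithms

The analyses of noisy Newton methods known to us keep the inverse Hessian under control. MSC assume an accurate Hessian. Liu and Roosta (2021) use a pseudoinverse, with small perturbations and a line search. Ji et al. (2026) linearize a regularized inverse. Spall (2000) averages Hessian estimates and uses a decreasing gain. Na et al. (2023) allow large Hessian noise, but they average it and run a line search with exact gradients and function values. O'Leary-Roseberry et al. (2020) point to eigenvalues near zero as a source of instability. Here nothing is averaged or damped, and those eigenvalues cause the convergence.

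The closest limit theorems are for stochastic gradient descent with infinite variance. They go back to Krasulina (1969). Blanchet et al. (2024) obtain multivariate stable Ornstein–Uhlenbeck limits for a deterministic gain and a tail index in $(1,2)$. In our recursion the gain is a random matrix. Both the gain and the noise have tail index one and infinite mean, so there is no mean field to linearize. Hodgkinson and Mahoney (2021) derive power tails for stochastic Newton methods from an integrable random Lipschitz constant, which is not available here.

We borrow two classical devices. One is truncation, as in the weak law of large numbers without a mean (Feller, 1971, Chapter VII). The other is the reduction of an isotropic Lyapunov exponent to a single step (Cohen and Newman, 1984).

## 4 Theoretical Results

Let $\mathcal F_i$ be the $\sigma$-algebra generated by the simulations before step $i$, and let $q$ be the standard normal density on $\mathbb R^P$. Four assumptions hold throughout.

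**Conv** The function $F:\mathbb R^K\to\mathbb R$ is strongly convex with $L$-Lipschitz gradient. Its minimizer is $\theta^\star$.

**Des** No nonzero polynomial of degree at most two vanishes at all of $u_1,\dots,u_P$.

**Sch** $\rho_i=\rho_1i^{-b}$ and $s_i=s_1i^{-\nu/2}$, with $\rho_1,s_1,b>0$ and $\nu\ge0$.

**Sim** $\hat F(\theta^{(i)}+\rho_iu_j)=F(\theta^{(i)}+\rho_iu_j)+s_i\,\omega(\theta^{(i)})\,\varepsilon_{ij}$, where $\omega$ is continuous and lies between two positive constants. Given $\mathcal F_i$, the vector $\varepsilon_i\in\mathbb R^P$ has a density $q_i$ with
$$|q_i(y)-q(y)|\le\alpha_i(1+\|y\|)^{-P-3},$$
for a deterministic sequence $\alpha_i=o(1/\ln i)$.

*Remark 1.* Independent standard normal errors satisfy **Sim** with $\alpha_i=0$. More generally, let $\hat F(\theta)-F(\theta)$ be $\omega(\theta)$ times an average of $\lceil i^\nu\rceil$ fresh i.i.d. draws, with $\nu>0$ and $\omega$ Lipschitz. If the draws are standardized and have a bounded density and $P+3$ moments, the non-uniform local limit theorem (Petrov, 1975, Chapter VII) gives $\alpha_i=O(i^{-\nu/2}+\rho_i)$. The assumption excludes criteria whose leading simulation variance vanishes at the optimum, such as just-identified simulated moments.

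We will use
$$a:=2b-\frac\nu2,\qquad \sigma_i=\frac{s_i}{\rho_i^2}=\sigma_1i^a,\qquad \gamma_i:=\frac{\ln\sigma_i}{\sigma_i},\qquad r_i:=\frac{\rho_i}{\gamma_i}=\frac{s_i}{\rho_i\ln\sigma_i},$$
the last two only when $\sigma_i>1$. The Hessian is consistently estimated when $a<0$, which is the regime of MSC. We treat $a>0$ and $a=0$.

### 4.1 Diverging Hessian Noise

**Theorem 1.** *Let $a>0$.*

*(i) $\theta^{(n)}\to\theta^\star$ in probability if and only if $a\le\min\{1,b\}$, that is, $\nu\ge\max\{2b,4b-2\}$. In this case $\|\theta^{(n)}-\theta^\star\|=O_{\mathbb P}(r_n)$.*

*(ii) $\theta^{(n)}\to\theta^\star$ almost surely if and only if $a\le1<b$.*

*Remark 2.* The conditions do not depend on the starting point, the design or the constants $\rho_1,s_1$. Both boundaries in (i) belong to the convergence region. For instance, with $b=1/2$ and $\nu=1$, the gradient error has constant order and the Hessian error grows like $\sqrt i$. The iterates still converge, at rate $1/\ln n$.

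The next result describes the excursions of the path.

**Theorem 2.** *Let $a>0$.*

*(i) $\mathbb E\|\theta^{(n)}-\theta^\star\|=\infty$ for all large $n$.*

*(ii) If $b\le1$, then $\limsup_n\|\theta^{(n)}-\theta^\star\|=\infty$ almost surely.*

*(iii) If $a\le1<b$, then for every $\Delta>0$,*
$$\mathbb P\Big\{\sup_{i\ge n}\|\theta^{(i)}-\theta^\star\|>\Delta\Big\}=n^{1-b+o(1)}.$$

*Remark 3.* For $0<a\le b\le1$ the method is consistent, although its escape probability from every ball is one. In (iii) the exponent depends on the radius alone, and not on the number of simulations.

To state the limit law, let $\mathcal T$ be the linear map that sends $y\in\mathbb R^P$ to the gradient and Hessian at zero of the quadratic fitted to the pairs $(u_j,y_j)$. By **Des**, it is onto $\mathbb R^K\times\mathbb S^K$. Let $\phi$ be the Gaussian density of $(\xi,E)=\mathcal Ty$ when $y$ is standard normal.

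For $\lambda\in\mathbb R$, let $\pi_\lambda$ be the image of the measure
$$KC_0\,\phi\big(\xi,O\,\mathrm{dg}(\lambda,\lambda_2,\dots,\lambda_K)O'\big)\,\mathrm V(\lambda,\lambda_2,\dots,\lambda_K)\,d\lambda_2\cdots d\lambda_K\,dO\,d\xi \tag{4.1}$$
under the map to $(v,\xi)=(Oe_1,\xi)$. If $(\lambda_k,v_k)$ are the eigenpairs of $E$ and $Q$ is even in $v$, then (2.1) gives
$$\mathbb E_\phi\sum_kQ(\lambda_k,v_k,\xi)=\iint Q(\lambda,v,\xi)\,d\pi_\lambda\,d\lambda. \tag{4.2}$$
Define
$$G:=\int vv'\,d\pi_0,\qquad g:=\int_0^\infty\frac1\lambda\int v\,(v'\xi)\,d\pi_\lambda\,d\lambda,\qquad |z|_0:=\frac\pi2\int|z'v|\,|v'\xi|\,d\pi_0.$$
The proof of Lemma 3 shows that $G$ is positive definite, $g$ is finite and $|\cdot|_0$ is a norm.

**Theorem 3.** *Let $0<a\le\min\{1,b\}$. Suppose that $F$ is twice differentiable at $\theta^\star$, and set $H:=\ddot F(\theta^\star)$ and $A:=GH/\omega(\theta^\star)$. Then $(\theta^{(n)}-\theta^\star)/r_n$ converges in distribution to a vector $X$ with*
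$$\mathbb Ee^{\mathrm iz'X}=\exp\Big\{-\mathrm iz'A^{-1}g-\int_0^\infty|e^{-tA'}z|_0\,dt\Big\}.$$
*In particular, $z'X$ has a nondegenerate Cauchy law for every $z\ne0$.*

**Corollary 1.** *If, in addition, the design is normal, then*
$$\mathbb Ee^{\mathrm iz'X}=\exp\Big\{-\frac{c_K\,\omega(\theta^\star)}{\sqrt P}\int_0^\infty\|e^{-tH}z\|\,dt\Big\},\qquad c_K:=\frac{\sqrt2\,\Gamma(K/2+1)}{\Gamma((K+1)/2)}.$$

*Remark 4.* On a quadratic, a full step with the *true* Hessian leaves an error of exact order $s_n/\rho_n$. Replacing that Hessian with noise makes the error smaller in probability, by the factor $\ln\sigma_n$. The price is an infinite mean.

### 4.2 Constant Hessian Noise

Now let $a=0$, so that $\sigma_i\equiv\sigma$.

**Theorem 4.** *There is $\bar\sigma$, depending only on $F$, $\omega$ and the design, such that $\sigma\ge\bar\sigma$ implies $\|\theta^{(n)}-\theta^\star\|=O_{\mathbb P}(\rho_n)$ from every starting point.*

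To see what happens below $\bar\sigma$, we specialize the model.

**Iso** $F(\theta)=\|\theta\|^2/2$, $\omega\equiv1$, the errors $\varepsilon_{ij}$ are independent standard normal, and the design is normal.

Under **Iso**, the fitted Hessian is distributed as $I+RW$, with $R:=2\sigma\sqrt{K/P}$. For large $K$, the number $R$ is essentially the spectral norm of its error. Define
$$\Lambda_K(R):=\mathbb E\ln\big\|\big(I-\psi(I+RW)\big)e_1\big\|.$$

**Theorem 5.** *Let $a=0$ and let **Iso** hold. If $\Lambda_K(R)<0$, then $\|\theta^{(n)}\|=O_{\mathbb P}(\rho_n)$. If $\Lambda_K(R)>0$, then almost surely $\|\theta^{(n)}\|\ge e^{n\Lambda_K(R)/2}$ for all large $n$.*

**Theorem 6.** *For every $\delta\in(0,1/2)$ there is $K_0$ such that, for $K\ge K_0$:*

*(i) $\Lambda_K(R)<0$ if $0<R\le\sqrt3/2-\delta$;*

*(ii) $\Lambda_K(R)>0$ if $\sqrt3/2+\delta\le R\le\exp\{(1-\delta)\sqrt{\pi K/2}\}$;*

*(iii) $\Lambda_K(R)<0$ if $R\ge\exp\{(1+\delta)\sqrt{\pi K/2}\}$.*

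*Remark 5.* The Newton step contracts for *every* Hessian error of norm at most $R$ exactly when $R<1/2$. Random errors are tolerated up to $\sqrt3/2$. This is still below one, so divergence begins while the fitted Hessian is positive definite with overwhelming probability.

*Remark 6.* There is no unstable window when $K=1$. In that case $\Lambda_1(R)=\mathbb E[\ln|1-1/\mu|;\,\mu>0]$, with $\mu$ normal of mean one. The integrand is negative for $\mu>1/2$. On $(0,1)$ it is odd about $1/2$, while the density increases. Hence $\Lambda_1(R)<0$ for all $R$.

## 5 Computational Aspects

The results bear on how the method is tested. When $a>0$, the mean squared error is eventually infinite even for consistent schedules, so Monte Carlo studies should report quantiles. By Remark 6, experiments with a single parameter can miss the instability of Theorem 6.

They also bear on tuning. A run that appears to converge is no evidence that its Hessian is informative, and that Hessian should not be reused for standard errors without a separate check. We do not recommend the noisy regime: under **Iso**, the noise needed to regain stability is exponential in $\sqrt K$.

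## 6 Conclusions

When the fitted Hessian is dominated by noise, the repaired Newton step behaves like a stochastic approximation scheme with learning rate $\ln\sigma_i/\sigma_i$ and Cauchy innovations. Under our assumptions, this gives necessary and sufficient conditions for convergence, the order of the escape probability and the limit law. In the isotropic model with constant noise and large $K$, stability is not monotone in the accuracy of the Hessian.

We have not treated nonconvex objectives, constrained parameter spaces or degenerate simulation variances. The thresholds of Theorem 6 are proved only for the isotropic model.

## 7 Proofs

We write $x_i:=\theta^{(i)}-\theta^\star$, $U(x):=F(\theta^\star+x)-F(\theta^\star)$ and $h(x):=\dot U(x)/\omega(\theta^\star+x)$. By **Conv**, the quantities $U(x)$, $\|x\|^2$ and $\|\dot U(x)\|^2$ are comparable. Conditioning on $\mathcal F_i$ is denoted by $\mathbb E_i$ and $\mathbb P_i$. We set
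$$d:=K+\tfrac12K(K+1),\qquad \chi(\xi,E):=(1+\|\xi\|+\|E\|_F)^{-d-3},\qquad \Psi(z):=\mathrm iz'g-|z|_0.$$
Constants may depend on $K$, except in the proof of Theorem 6.

### 7.1 Preliminary Lemmas

The first lemma absorbs the curvature of $F$ into the noise.

**Lemma 2.** *The iterates satisfy*
$$x_{i+1}=x_i-\psi(E_i)\big(\sigma_i^{-1}h(x_i)+\rho_i\xi_i\big). \tag{7.1}$$
*Given $\mathcal F_i$, the pair $(\xi_i,E_i)$ has a density $\phi_i$ with $|\phi_i-\phi|\le\eta_i\chi$, where $\eta_i$ is deterministic and finite. If $\sigma_i\ge1$, then $\eta_i\le C(\alpha_i+\sigma_i^{-1})$, with $C$ independent of the schedule.*

*Proof.* Subtract from the simulated values the tangent plane of $F$ at $\theta^{(i)}$, and divide by $s_i\omega(\theta^{(i)})$. The result is $\varepsilon_i+\beta_i$, where $\beta_i$ is $\mathcal F_i$-measurable and $\|\beta_i\|\le C\rho_i^2/s_i=C/\sigma_i$.

Put $(\xi_i,E_i):=\mathcal T(\varepsilon_i+\beta_i)$. Least squares is linear and reproduces affine functions, so
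$$\dot{\tilde F}(\theta^{(i)})=\dot F(\theta^{(i)})+\omega(\theta^{(i)})\sigma_i\rho_i\xi_i,\qquad \ddot{\tilde F}(\theta^{(i)})=\omega(\theta^{(i)})\sigma_iE_i.$$
Since $\psi$ is positively homogeneous of degree $-1$, (7.1) follows.

Next, $|q_i(y-\beta_i)-q(y)|\le C(\alpha_i+\|\beta_i\|)(1+\|y\|)^{-P-3}$, where $C$ depends only on $P$ and a bound for $\|\beta_i\|$. Integrating over the kernel of $\mathcal T$, which has dimension $P-d$, gives the claim. QED

In particular, $\eta_i\ln i\to0$ when $a>0$.

**Lemma 3.** *Let $(\xi,E)$ have a density $\tilde\phi$ with $|\tilde\phi-\phi|\le\eta\chi$. Let $t\in(0,1/2]$, $\ell:=\ln(1/t)$ and $p\in(0,1)$. The constants below may depend on $p$ and on an upper bound for $\eta$.*

*(i) $\|\mathbb E\psi_t(E)-\ell G\|+\|\mathbb E\psi_t(E)\xi\|\le C(1+\eta\ell)$.*

*(ii) $\mathbb P\{\psi(E)\ne\psi_t(E)\}\le Ct$ and $\mathbb E\|\psi_t(E)\|\le C\ell$. Moreover,*
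$$\mathbb E\big[(1+\|\xi\|)^2\|\psi_t(E)\|^2\big]\le C/t,\qquad \mathbb E\big[(1+\|\xi\|)^p\|\psi(E)-\psi_t(E)\|^p\big]\le Ct^{1-p}.$$
*In particular, $\mathbb E[(1+\|\xi\|)^p\|\psi(E)\|^p]\le C$.*

*(iii) As $t\to0$ and $\eta\ell\to0$, uniformly in $\tilde\phi$ and in bounded $z$,*
$$\mathbb E\exp\{\mathrm itz'\psi(E)\xi\}=1+t\Psi(z)+o(t).$$

*(iv) There are $c,t_0,\eta_0>0$ such that $\mathbb P\{\|\psi(E)(y+\xi)\|\ge1/t\}\ge ct$ for all $y\in\mathbb R^K$, $t\le t_0$ and $\eta\le\eta_0$.*

*Proof.* Integrating $(1+\|\xi\|)^2\chi$ over $\xi$ gives at most $C(1+\|E\|_F)^{-K(K+1)/2-1}$. The degree of $\mathrm V$ is $K(K-1)/2$. By (2.1), the eigenvalues therefore have, under the measure $(1+\|\xi\|)^2\chi$, a joint density bounded by
$$C(1+\|\lambda\|)^{-K-1}\le C\prod_k(1+|\lambda_k|)^{-1-1/K}.$$
For $Q\ge0$, put $\langle Q\rangle:=\int Q(\lambda)(1+|\lambda|)^{-1-1/K}d\lambda$. Then
$$\int(1+\|\xi\|)^2\sum_kQ(\lambda_k)\,\chi\le C\langle Q\rangle,\qquad \int(1+\|\xi\|)^2\sum_{k\ne l}Q(\lambda_k)Q(\lambda_l)\,\chi\le C\langle Q\rangle^2. \tag{7.2}$$
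Since $\tilde\phi\le C\chi$, part (ii) follows by taking for $Q$ the functions $1_{(0,t]}$, $\psi_t$, $\psi_t^2$ and $(\psi-\psi_t)^p$.

We now read three facts from (4.1).

- The measure $\pi_0$ has a positive density. Hence $G$ is positive definite and $|\cdot|_0$ is a norm.
- The measure $\pi_0$ is invariant under $\xi\mapsto-\xi$. Indeed, $\phi$ is even, and we may change the signs of $\xi,\lambda_2,\dots,\lambda_K$ together.
- The density (4.1) has Gaussian decay. It is Lipschitz in $\lambda\in[0,1]$, with a Lipschitz constant that has Gaussian decay in the other variables.

By the last fact, $\tilde\pi_\lambda:=\pi_\lambda-1\{\lambda\le1\}\pi_0$ satisfies
$$\int(1+\|\xi\|)\,d|\tilde\pi_\lambda|\le C\min\{\lambda,\lambda^{-2}\},\qquad\lambda>0. \tag{7.3}$$
By symmetry, $\int v(v'\xi)\,d\pi_0=0$. So $\pi_\lambda$ may be replaced by $\tilde\pi_\lambda$ in the definition of $g$, and $g$ is finite.

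(i) Under $\phi$, (4.2) and (7.3) give $\mathbb E\psi_t(E)=\ell G+O(1)$ and $\mathbb E\psi_t(E)\xi=O(1)$. By (7.2), passing to $\tilde\phi$ costs at most $C\eta\langle\psi_t\rangle\le C\eta\ell$.

(iii) The exponential equals $\prod_k(1+\varphi_k)$, where
$$\varphi_k:=\exp\{\mathrm it\psi(\lambda_k)(z'v_k)(v_k'\xi)\}-1.$$
Every factor has modulus one, so
$$\Big|\prod_k(1+\varphi_k)-1-\sum_k\varphi_k\Big|\le\sum_{k<l}|\varphi_k||\varphi_l|.$$
Also $|\varphi_k|\le C(1+\|\xi\|)\min\{1,t\psi(\lambda_k)\}$ and $\langle\min\{1,t\psi\}\rangle\le Ct\ell$. By (7.2), the required expectation is
$$1+\mathbb E_\phi\sum_k\varphi_k+O(\eta t\ell+t^2\ell^2).$$
With $y:=(z'v)(v'\xi)$, formula (4.2) and the symmetry of $\pi_0$ give
$$\mathbb E_\phi\sum_k\varphi_k=\int_0^1\!\!\int\big(\cos(ty/\lambda)-1\big)\,d\pi_0\,d\lambda+\int_0^\infty\!\!\int\big(e^{\mathrm ity/\lambda}-1\big)\,d\tilde\pi_\lambda\,d\lambda.$$
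The first term is $-t|z|_0+O(t^2)$, because $\int_0^\infty(1-\cos(s/\lambda))\,d\lambda=\pi|s|/2$. The second is $\mathrm itz'g+o(t)$, uniformly in bounded $z$. This follows by dominated convergence from (7.3) and $|e^{\mathrm is}-1-\mathrm is|\le\min\{2|s|,s^2\}$.

(iv) The event occurs if some $k$ has $0<\lambda_k\le t$ and $|v_k'(y+\xi)|\ge1$. There are at most $K$ such indices. By (4.2), (7.2) and (7.3), the probability is therefore at least
$$K^{-1}t\,\big(\pi_0\{|v'(y+\xi)|\ge1\}-Ct-C\eta\big).$$
If $|v'\xi|\ge1$, then one of $|v'(y\pm\xi)|$ is at least one. By symmetry, $\pi_0\{|v'(y+\xi)|\ge1\}\ge\frac12\pi_0\{|v'\xi|\ge1\}>0$. QED

The next lemma shows that the logarithm in the drift dominates the heavy tails.

**Lemma 4.** *Let $p\in(0,1)$ and $D_i(x):=(r_i^2+U(x))^{1/2}$. There are $c,C,\bar\sigma$, independent of the schedule, such that $\sigma_i\ge\bar\sigma$ and $\alpha_i\ln\sigma_i\le1$ imply*
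$$\mathbb E_iD_i(x_{i+1})^p\le(1-c\gamma_i)D_i(x_i)^p+C\gamma_ir_i^p. \tag{7.4}$$
*Suppose that $0<a\le1$, or that $a=0$ and $\sigma\ge\bar\sigma$. Then $V_i:=(D_i(x_i)/r_i)^p$ satisfies, for large $i$,*
$$\mathbb E_iV_{i+1}\le V_i+C\gamma_i,\qquad\limsup_i\mathbb EV_i<\infty. \tag{7.5}$$

*Proof.* We drop the index $i$ and write $D=D(x)$ and $\bar D:=D/\ln\sigma+r$. We apply Lemma 3 with $t=\gamma$. For large $\sigma$, we have $\eta\le1$, $\eta\ell\le C$ and $\ell\ge\frac12\ln\sigma$. Put
$$w:=\sigma^{-1}h(x)+\rho\xi,\qquad y:=\psi_\gamma(E)w,$$
and note that $\|w\|\le C\gamma\bar D(1+\|\xi\|)$.

The function $D(\cdot)$ is Lipschitz, uniformly in $r$. By subadditivity of $s\mapsto s^p$, and then by smoothness of $U$ and concavity of $s\mapsto s^{p/2}$,
$$\begin{aligned}D(x-\psi(E)w)^p&\le D(x-y)^p+C\|(\psi(E)-\psi_\gamma(E))w\|^p\\&\le D^p+\tfrac p2D^{p-2}\big(-\dot U(x)'y+\tfrac L2\|y\|^2\big)+C\|(\psi(E)-\psi_\gamma(E))w\|^p.\end{aligned}$$
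By Lemma 3(ii), the last term has conditional mean at most $C\gamma\bar D^p$, and $\mathbb E_i\|y\|^2\le C\gamma\bar D^2$. By Lemma 3(i), for large $\sigma$,
$$\dot U(x)'\mathbb E_iy\ge c\gamma U(x)-C\rho D=c\gamma(D^2-r^2)-C\gamma rD.$$
Since $D\ge r$, both $D^{p-2}r^2$ and $D^{p-1}r$ are at most $r^p$. Collecting terms,
$$\mathbb E_iD(x_{i+1})^p\le\big(1-c\gamma+C\gamma(\ln\sigma)^{-2}+C\gamma(\ln\sigma)^{-p}\big)D^p+C\gamma r^p.$$
This gives (7.4) for large $\sigma$.

In the two cases of the statement, $r_{i+1}/r_i=1+O(1/i)$ and $i\gamma_i\to\infty$. So (7.4) yields $\mathbb E_iV_{i+1}\le(1-c\gamma_i)V_i+C\gamma_i$ for large $i$, with new constants. By (7.1) and Lemma 3(ii), $\mathbb E\|x_i\|^p<\infty$ for every $i$. Hence (7.5) holds. QED

We will combine Lemma 4 with the maximal inequality for nonnegative supermartingales. If $Y_i\ge0$ and $\mathbb E_iY_{i+1}\le Y_i+c_i$ with deterministic $c_i\ge0$, then
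$$\mathbb P\Big\{\max_{k\le i\le n}Y_i\ge M\Big\}\le\frac1M\Big(\mathbb EY_k+\sum_{i=k}^{n-1}c_i\Big). \tag{7.6}$$

**Lemma 5.** *Let $a>0$ and $\zeta_i:=\psi(E_i)\xi_i$. Let $t_i$ be either the sequence $\gamma_i$ or the sequence $\rho_i$. Suppose that $k=k(n)\to\infty$, that $\sum_{i=k}^{n-1}t_i$ is bounded, and that the vectors $z_{in}$ are deterministic and uniformly bounded. Then*
$$\mathbb E\exp\Big\{\mathrm i\sum_{i=k}^{n-1}t_iz_{in}'\zeta_i\Big\}-\exp\Big\{\sum_{i=k}^{n-1}t_i\Psi(z_{in})\Big\}\to0.$$

*Proof.* By Lemma 3(iii), $\mathbb E_ie^{\mathrm it_iz_{in}'\zeta_i}=e^{t_i\Psi(z_{in})}+o(t_i)$, with a deterministic and uniform bound on the error. Replace the factors one at a time, starting from the last. All have modulus at most one, so the total error is $o(\sum t_i)$. QED

### 7.2 Proofs for Diverging Hessian Noise

*Proof of Theorems 1 and 2.*

*Step 1: convergence in probability.* If $a\le\min\{1,b\}$, then $r_n\to0$, and (7.5) gives $\|x_n\|=O_{\mathbb P}(r_n)$.

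*Step 2: large jumps.* By (7.1) and Lemma 3(iv), for all large $i$ and all $M\ge\rho_i/t_0$,
$$\mathbb P_i\{\|x_{i+1}-x_i\|\ge M\}\ge c\rho_i/M. \tag{7.7}$$
Thus $\mathbb E_i\|x_{i+1}\|=\infty$, which is Theorem 2(i).

A path that stays in the ball of radius $\Delta$ makes no jump of size $3\Delta$. So, for large $n$,
$$\mathbb P\Big\{\sup_{i\ge n}\|x_i\|\le\Delta\Big\}\le\prod_{i\ge n}\Big(1-\frac{c\rho_i}{3\Delta}\Big).$$
For $b\le1$ the product is zero, which proves Theorem 2(ii). For $b>1$ it gives the lower bound $cn^{1-b}$ in Theorem 2(iii).

*Step 3: the upper bound on the escape probability.* Let $a\le1<b$ and $p\in(1/b,1)$. The sequence $r_i$ is eventually decreasing. By (7.4), (7.5) and (7.6), applied to $Y_i=D_i(x_i)^p$,
$$\mathbb P\Big\{\sup_{i\ge n}\|x_i\|>\Delta\Big\}\le C\Big(r_n^p+\sum_{i\ge n}\gamma_ir_i^p\Big).$$
Here $r_n^p\le Cn^{(1-b)p}$ and $\gamma_ir_i^p=\gamma_i^{1-p}\rho_i^p\le Ci^{-bp}$. The bound is thus $O(n^{1-bp})$. Letting $p\uparrow1$ proves Theorem 2(iii), and hence almost sure convergence.

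It remains to exclude convergence in probability when $a>\min\{1,b\}$. Together with Theorem 2(ii), this also gives the necessity in Theorem 1(ii). There are two cases.

*Step 4: $b\le1$ and $a>b$.* Suppose that $x_n\to0$ in probability. Let $k=k(n)$ be the largest index with $\sum_{i=k}^{n-1}\rho_i\ge1$. Sums in this step run over that window. We have $k\to\infty$ and $\sum\rho_i\to1$. Also $\sum\gamma_i\to0$, because $\gamma_i/\rho_i\to0$.

Let $S_n:=\sum\sigma_i^{-1}\|\psi(E_i)\|$. By Lemma 3(ii) with $t=1/\sigma_i$, truncation changes some term with probability at most $C\sum\sigma_i^{-1}$, and the truncated sum has mean at most $C\sum\gamma_i$. Hence $S_n\to0$ in probability.

Next, split $\rho_i\zeta_i$ at the level $t=\rho_i$. By Lemma 3(i)–(ii), the truncated part has conditional mean and variance $O(\rho_i)$, and the remainder has $p$-th moment $O(\rho_i)$. Doob's inequality and subadditivity give
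$$M_n:=\max_{k\le j<n}\Big\|\sum_{i=k}^j\rho_i\zeta_i\Big\|=O_{\mathbb P}(1).$$
By (7.1) and Gronwall's inequality, $\max_{k\le j\le n}\|x_j\|\le(\|x_k\|+M_n)e^{CS_n}=O_{\mathbb P}(1)$. Therefore
$$x_n-x_k=-\sum\rho_i\zeta_i+o_{\mathbb P}(1).$$
By Lemma 5, the sum has the nondegenerate limiting characteristic function $e^{\Psi}$. This contradicts $x_n-x_k\to0$.

*Step 5: $a>1$ and $b>1$.* Put $T_i:=\|\psi(E_i)\|(C\sigma_i^{-1}+\rho_i\|\xi_i\|)$, with $C$ such that $\|h(x)\|\le C\|x\|$. Then $\|x_{i+1}\|\ge(1-T_i)\|x_i\|$ whenever $\|x_i\|\ge1$. Choose $p<1$ with $p\min\{a,b\}>1$. By Lemma 3(ii),
$$\mathbb E_n\Big(\sum_{i\ge n}T_i\Big)^p\le C\sum_{i\ge n}(\sigma_i^{-p}+\rho_i^p)\to0.$$
So $\mathbb P_n\{\sum_{i\ge n}T_i\le1/2\}\ge1/2$ for large $n$. By (7.7), there are arbitrarily large $n$ with $\mathbb P\{\|x_n\|\ge2\}>0$. On the intersection of these two events, induction gives $\|x_i\|\ge1$ for all $i\ge n$. Thus $x_i$ does not tend to zero in probability. QED

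*Proof of Theorem 3.* The matrix $A$ is similar to a positive definite matrix, so $\|e^{-tA}\|\le Ce^{-ct}$. Fix $T>0$, and let $k=k(n)$ be the largest index with $\sum_{i=k}^{n-1}\gamma_i\ge T$. Define
$$\tau_i:=\sum_{j=i}^{n-1}\gamma_j,\qquad\Phi_i:=\prod_{j=i}^{n-1}(I-\gamma_jA).$$
Then $k\to\infty$ and $\tau_k\to T$. Uniformly over $k\le i\le n$, we have $\Phi_i-e^{-\tau_iA}\to0$. Also $r_i/r_n\to1$ uniformly, because $\ln(r_{j+1}/r_j)=o(\gamma_j)$.

With $\delta_i:=\gamma_iAx_i-\sigma_i^{-1}\psi(E_i)h(x_i)$, equation (7.1) gives
$$x_n=\Phi_kx_k-\sum_{i=k}^{n-1}\rho_i\Phi_{i+1}\zeta_i+\sum_{i=k}^{n-1}\Phi_{i+1}\delta_i. \tag{7.8}$$

We claim that the last sum is $o_{\mathbb P}(r_n)$. Fix $M$ and set
$$\delta_i^*:=1\{\|x_i\|\le Mr_n\}\big(\gamma_iAx_i-\sigma_i^{-1}\psi_{1/\sigma_i}(E_i)h(x_i)\big).$$
By (7.5), (7.6) and Lemma 3(ii), the probability that $\delta_i^*\ne\delta_i$ for some $i$ in the window is at most $C(1+T)M^{-p}+C\sum\sigma_i^{-1}$. Moreover,
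$$\sum_{i=k}^{n-1}\sigma_i^{-1}\le\tau_k/\ln\sigma_k\to0.$$
We have $Gh(x)=Ax+o(\|x\|)$ and $r_n\to0$. Lemma 3(i) therefore gives $\mathbb E_i\delta_i^*=o(\gamma_ir_n)$, with a deterministic and uniform bound. By Lemma 3(ii), the conditional variance of $\delta_i^*$ is at most $CM^2r_n^2/\sigma_i$. Hence $r_n^{-1}\sum\Phi_{i+1}\delta_i^*\to0$ in mean square. Letting $M\to\infty$ proves the claim.

Now apply Lemma 5 with $t_i=\gamma_i$ and $z_{in}=-(r_i/r_n)\Phi_{i+1}'z$. The characteristic function of the middle term of (7.8), divided by $r_n$, converges to
$$\exp\int_0^T\Psi(-e^{-tA'}z)\,dt.$$
Finally, (7.5) gives $\limsup_n\mathbb E\|\Phi_kx_k/r_n\|^p\le Ce^{-cpT}$, with $C$ independent of $T$. Letting $T\to\infty$ yields the stated characteristic function. Its real exponent is positively homogeneous of degree one and nonzero for $z\ne0$, so every nonzero projection is Cauchy. QED

*Proof of Corollary 1.* For a normal design, the functions $1$, $u'\xi$ and $\frac12(u'Eu-\mathrm{tr}E)$ are orthogonal under the empirical measure. Their mean squares are $1$, $\|\xi\|^2$ and $\frac12\|E\|_F^2$. Hence
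$$\phi(\xi,E)\propto\exp\{-P\|\xi\|^2/2-P\|E\|_F^2/4\}. \tag{7.9}$$
It follows that $g=0$, and that $\pi_0$ is a constant $d_0$ times the product of the uniform law on the sphere and $\mathcal N(0,I/P)$. Thus $G=(d_0/K)I$ and
$$|z|_0=\frac\pi2\,d_0\,\sqrt{\frac2{\pi P}}\;\frac{\Gamma(K/2)}{\sqrt\pi\,\Gamma((K+1)/2)}\,\|z\|.$$
Substitute these in Theorem 3 and rescale $t$. The constant $d_0$ cancels. QED

### 7.3 Proofs for Constant Hessian Noise

*Proof of Theorem 4.* Apply (7.5) with $p=1/2$, noting that $r_n$ is a constant multiple of $\rho_n$. QED

*Proof of Theorem 5.* The regression is exact on quadratics. By (7.9),
$$x_{i+1}=B_ix_i-\sigma\rho_i\,\psi(I+RW_i)\xi_i,\qquad B_i:=I-\psi(I+RW_i).$$
Here the $W_i$ are copies of $W$, the $\xi_i$ are $\mathcal N(0,I/P)$, and all are independent. By orthogonal invariance, $\|B_iy\|/\|y\|$ has the law of $\|B_1e_1\|$ for every $y\ne0$. By Lemma 1(i), $\ln\|B_1e_1\|$ is integrable and $\mathbb E\|\psi(I+RW)\|^p<\infty$ for $p<1$. Write $\Lambda:=\Lambda_K(R)$.

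If $\Lambda<0$, then $\varkappa:=\mathbb E\|B_1e_1\|^p<1$ for some small $p>0$. Hence $\mathbb E\|x_{i+1}\|^p\le\varkappa\,\mathbb E\|x_i\|^p+C\rho_i^p$, which gives $\mathbb E\|x_n\|^p=O(\rho_n^p)$.

If $\Lambda>0$, let $k$ be the first index with $\psi(I+RW_k)\ne0$, and let $y$ be the first nonzero column of that matrix. Put $y_n:=B_{n-1}\cdots B_{k+1}y$. The increments of $\ln\|y_n\|$ are i.i.d. with mean $\Lambda$, so $n^{-1}\ln\|y_n\|\to\Lambda$ almost surely.

Given all the $W_i$, the vector $x_n$ is Gaussian, with covariance at least $\sigma^2\rho_k^2P^{-1}y_ny_n'$. Therefore
$$\mathbb P\big\{\|x_n\|\le e^{n\Lambda/2}\,\big|\,W_1,W_2,\dots\big\}\le\frac{\sqrt P\,e^{n\Lambda/2}}{\sigma\rho_k\|y_n\|}.$$
The right-hand side is almost surely summable, and the Borel–Cantelli lemma applies conditionally. QED

*Proof of Theorem 6.* Let $\lambda_k$ be the eigenvalues of $W$ in random order, and put $\mu_k:=1+R\lambda_k$. Let $w_k$ be the squared first coordinates of the eigenvectors. They are independent of the eigenvalues and are distributed as the squared coordinates of a uniform unit vector. Then
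$$2\Lambda_K(R)=\mathbb E\ln S,\qquad S:=\sum_kw_k(1-\psi(\mu_k))^2=1+Y-Z,$$
where
$$Y:=\sum_{0<\mu_k<1/2}w_k(\mu_k^{-2}-2\mu_k^{-1}),\qquad Z:=\sum_{\mu_k\ge1/2}w_k(2\mu_k^{-1}-\mu_k^{-2}).$$
It suffices to determine the sign along sequences $K\to\infty$ on which $R=R_K$ has a limit $R_\infty\in[0,\infty]$.

*Step 1: the lower tail.* Let $R\ge1/2$ and
$$S_0:=1-Z=\sum_kw_k\min\{1,(1-\psi(\mu_k))^2\}\le S.$$
If $\lambda_k\le-1/2$, then $\mu_k\le3/4$ and $(1-\psi(\mu_k))^2\ge1/9$. By Lemma 1(iii), a fixed positive fraction of the $\lambda_k$ lies below $-1/2$, except with probability $Ce^{-cK}$. Given the eigenvalues, the total weight of these indices is a ratio of chi-squared variables. Chernoff's bound then gives $c_0>0$ such that $\mathcal B:=\{S_0<c_0\}$ has probability at most $Ce^{-cK}$.

Since $|1-\psi(\mu)|\ge\frac12\min\{1,|\mu-1|\}$, we also have $S_0\ge\frac1{16}\min\{1,\min_k\lambda_k^2\}$. Lemma 1(i) gives $\mathbb P\{\min_k|\lambda_k|\le t\}\le CKt$, and hence $\mathbb E\ln^2S_0\le C\ln^2K$. By the Cauchy–Schwarz inequality,
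$$\mathbb E[\,|\ln S_0|\,1_{\mathcal B}]\le Ce^{-cK}. \tag{7.10}$$

*Step 2: $R_\infty<\infty$.* Define $J(R):=\int(1-\psi(1+R\lambda))^2f(\lambda)\,d\lambda$. This is infinite for $R\ge1$. For $R<1$, use the identity
$$\int\frac{f(\lambda)}{s+R\lambda}\,d\lambda=\frac2{s+\sqrt{s^2-R^2}}$$
and its derivative at $s=1$. With $\varsigma:=\sqrt{1-R^2}$, they give
$$J(R)=1+\frac{2(1-2\varsigma)}{\varsigma(1+\varsigma)}.$$
Thus $J(R)<1$ for $R<\sqrt3/2$, and $J(R)>1$ for $R>\sqrt3/2$.

Given the eigenvalues, a weighted average $\sum_kw_kQ(\mu_k)$ with bounded $Q$ has variance $O(1/K)$. By Lemma 1(iii), for each $M$,
$$\sum_kw_k\min\{M,(1-\psi(\mu_k))^2\}\to\int\min\{M,(1-\psi(1+R_\infty\lambda))^2\}f(\lambda)\,d\lambda \tag{7.11}$$
in probability.

If $R_\infty>\sqrt3/2$, the limit exceeds one for large $M$. With (7.10), this gives $\liminf\mathbb E\ln S>0$.

If $R_\infty<\sqrt3/2$, choose $\delta'>0$ with $R_\infty(1+\delta')<1$. On the event $\|W\|\le1+\delta'$, the summands $(1-\psi(\mu_k))^2$ are uniformly bounded for large $K$. So $S$ is bounded there and tends to $J(R_\infty)<1$ by (7.11). To handle the complement, note that for $t\le1/2$ and $R\le1$, Lemma 1 gives
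$$\mathbb P\{\text{some }\mu_k\in(0,t)\}\le\min\{CKt/R,\;CR^2\}\le C\sqrt{Kt}.$$
Hence $\mathbb E(\ln^+S)^2\le C\ln^2K$, and the complement contributes at most $Ce^{-cK}$ to $\mathbb E\ln^+S$. It follows that $\limsup\mathbb E\ln S<0$. This proves (i), and (ii) for bounded $R$.

*Step 3: $R\to\infty$, upper bound.* Set
$$\kappa:=\frac2{\pi R}\sqrt{\frac{2K}\pi},\qquad\beta:=\frac{4\ln R}{\pi R},\qquad\text{so that}\qquad\frac{\pi\kappa}\beta=\frac{\sqrt{\pi K/2}}{\ln R}.$$
The density of $\mu_1$ is $R^{-1}f_K((\mu-1)/R)$. By Lemma 1(ii), it equals $(2/\pi+o(1))/R$ uniformly on $(0,1/2)$. Also $\mathbb E\sqrt{w_1}\sim\sqrt{2/(\pi K)}$ and $\int_0^\infty\ln(1+w/\mu^2)\,d\mu=\pi\sqrt w$. Subadditivity of $s\mapsto\ln(1+s)$ therefore gives
$$\mathbb E\ln(1+Y)\le(1+o(1))\pi\kappa. \tag{7.12}$$

Let $M:=\sqrt{\ln R}$ and write $Z=Z_1+Z_2$, where $Z_2$ collects the terms with $\mu_k>M$. Then $Z_2\le2/M$ and $\mathbb EZ_1\le CM/R=o(\beta)$. Moreover,
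$$\mathbb EZ_2=(1+o(1))\beta. \tag{7.13}$$
To see this, apply Lemma 1(ii) on $M<\mu\le\epsilon R$, bound the remaining contribution by $2/(\epsilon R)$, and let $\epsilon\downarrow0$.

By concavity of the logarithm and $Y/(1+Y)\le\ln(1+Y)$,
$$\ln S\le\ln(1+Y-Z_2)\le\ln(1+Y)-\frac{Z_2}{1+Y}\le\Big(1+\frac2M\Big)\ln(1+Y)-Z_2.$$
So $\mathbb E\ln S\le(1+o(1))\pi\kappa-(1+o(1))\beta$. This proves (iii).

*Step 4: $R\to\infty$, lower bound.* Assume that $\ln R\le(1-\delta)\sqrt{\pi K/2}$. Since $S\ge(1+Y)(1-Z)$, we have $\ln S\ge\ln(1+Y)+\ln S_0$. Outside $\mathcal B$,
$$-\ln S_0\le-\ln(1-Z_2)+\frac{Z_1}{S_0}\le\frac{Z_2}{1-2/M}+\frac{Z_1}{c_0}.$$
In the present range $e^{-cK}=o(\beta)$. So (7.10) and (7.13) give
$$\mathbb E\ln S\ge\mathbb E\ln(1+Y)-(1+o(1))\beta. \tag{7.14}$$

Fix $t_1>0$. For $t\ge t_1$, let $N_t$ be the number of terms of $Y$ that exceed $t$. The $k$-th term does so exactly when $0<\mu_k<\bar\mu(w_k/t)$, where
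$$\bar\mu(s):=\sqrt s\,(\sqrt{1+s}-\sqrt s)\in[\sqrt s-s,\sqrt s].$$
Therefore $\mathbb EN_t=(1+o(1))\kappa/\sqrt t$, uniformly in $t\ge t_1$.

For the second moment, condition on the weights and apply Lemma 1(i) to the larger of two intervals. By exchangeability,
$$\mathbb E[N_t(N_t-1)]\le\frac{CK^2\,\mathbb E(w_1+w_2)}{tR^2}\le\frac{C\kappa^2}t.$$
Since $\mathbb P\{Y>t\}\ge\mathbb P\{N_t\ge1\}\ge(\mathbb EN_t)^2/\mathbb EN_t^2$, we obtain
$$\mathbb E\ln(1+Y)=\int_0^\infty\frac{\mathbb P\{Y>t\}}{1+t}\,dt\ge(1+o(1))\int_{t_1}^\infty\frac{\kappa\,dt}{(\sqrt t+C\kappa)(1+t)}.$$

Along a subsequence on which $\kappa$ is bounded away from zero, this lower bound is bounded away from zero, while $\beta\to0$. Along a subsequence on which $\kappa\to0$, let $t_1\downarrow0$ and use $\int_0^\infty t^{-1/2}(1+t)^{-1}dt=\pi$. This gives
$$\mathbb E\ln(1+Y)\ge(1+o(1))\pi\kappa\ge(1+o(1))\frac\beta{1-\delta}.$$
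In both cases the right-hand side of (7.14) is eventually positive. This completes the proof of (ii). QED
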